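# Sharp switching bounds for optimal initial functions of delay-differential inclusions with monotone feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the initial function of a delay system may be selected from given sets, how many switchings does an optimal selection need, and does their number grow with the horizon? We answer this question for Mayer problems governed by scalar Lipschitzian delay-differential inclusions of order $n\ge2$ whose extreme right-hand sides are monotone, in the same direction, in the delayed variable. No convexity is assumed, and the endpoint constraints are arbitrary. If the convexified linearizations of the undelayed part are disconjugate on intervals shorter than $k$ delays, then $n-1+\lceil (n-1)/k\rceil$ switchings suffice for every horizon and every feedback strength. This number is exact for all $n$ and $k$. For a linear undelayed part with constant coefficients, a bound uniform in the horizon and the feedback exists if and only if the delay does not exceed the critical length of that part. Beyond this threshold, the worst case over all monotone feedbacks grows linearly with the horizon.

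**Keywords:** delay-differential inclusions, multivalued initial conditions, bang-bang property, relaxation stability, disconjugacy, splines.

## 1. Introduction

Let $n\ge2$, $\Delta>0$, and $b-a\ge\Delta$. For a scalar function $y$ write $x=(y,\dot y,\dots,y^{(n-1)})$. We study the *Mayer problem* $(P)$:
$$\text{minimize }\ \varphi(x(a),x(b)) \tag{1}$$
over functions $y\colon[a-\Delta,b]\to\mathbb R$, measurable on $[a-\Delta,a)$ and with $x$ absolutely continuous on $[a,b]$, such that
$$y^{(n)}(t)\in F(x(t),y(t-\Delta),t)\quad\text{a.e. }t\in[a,b], \tag{2}$$
$$y(t)\in C(t)\quad\text{a.e. }t\in[a-\Delta,a), \tag{3}$$
$$(x(a),x(b))\in\Omega. \tag{4}$$

Condition (3) makes the initial function a decision variable. Mordukhovich and Wang (2003) obtained Euler–Lagrange conditions for general inclusions with this feature, including a tail condition that determines the initial function from the adjoint arc. They assume relaxation stability, convexity of $C(t)$, and linearity of $F$ in the delayed variable on $[a,a+\Delta]$. Other necessary conditions are due to Clarke and Watkins (1986) and Boccia and Vinter (2016). For linear systems, Banks and Jacobs (1970) studied existence among piecewise continuous initial functions.

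We ask *how complicated an optimal initial function has to be*. Switching bounds for controls of undelayed systems go back to Feldbaum (1953); see Sussmann (1979) for nonlinear systems and Dalin, Ovseevich and Margaliot (2026) for long horizons. The initial function lives on an interval of fixed length. However, the adjoint arc reaches that interval only after about $(b-a)/\Delta$ delay steps, each of which may create new zeros.

The answer depends on *disconjugacy*. A linear differential operator of order $n$ is disconjugate on an interval if no nonzero element of its kernel has $n$ zeros there, counted with multiplicity. Suppose that $\min F$ and $\max F$ are Lipschitzian and monotone, in the same direction, in the delayed variable. Precise hypotheses are given in Section 4. Put
$$\kappa=\kappa(n,k):=n-1+\Big\lceil\frac{n-1}{k}\Big\rceil,\qquad k=1,2,\dots \tag{5}$$
We prove the following.

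- If the convexified linearizations of the undelayed part are disconjugate on intervals shorter than $k\Delta$, then every endpoint pair of the relaxed system is attained with a bang-bang initial function having at most $\kappa$ switchings (Theorem 4.1).
- The number $\kappa(n,k)$ cannot be lowered for any $n$ and $k$ (Theorem 5.1).
- If the undelayed part is a constant-coefficient operator that fails to be disconjugate on some interval shorter than $\Delta$, then suitable feedbacks, depending on the horizon, force a number of switchings proportional to $b-a$ (Theorem 5.2).

For example, for $\ddot y+\omega^2y\in\Phi(y(t-\Delta),t)$ two switchings suffice when $\omega\Delta\le\pi$, and there is no bound uniform in $\Phi$ and the horizon when $\omega\Delta>\pi$.

The closest earlier tool is the discrete Lyapunov function of Mallet-Paret and Sell (1996), which continues the zero counting of Myshkis (1972). If the undelayed operator is disconjugate on the *whole* horizon, its factorization turns the adjoint equation into a monotone cyclic feedback system. Their theory then allows at most $n$ sign changes of the adjoint arc per delay interval. An oscillatory operator has no such factorization. We use instead a Rolle theorem that needs only local disconjugacy. To our knowledge, the bound (5), its sharpness, and the threshold are new even for linear equations.

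Section 2 develops the oscillation tools, and Section 3 applies them to adjoint arcs. Section 4 treats problem $(P)$, and Section 5 gives the lower bounds. All differential operators below are linear and of order $n$, with leading coefficient one.

## 2. Tools of oscillation theory

Let $M$ have smooth coefficients, and let $u_1,\dots,u_n$ be a basis of its kernel with positive Wronskian. For an increasing $n$-tuple $X=(x_i)$ put $U(X):=\det(u_j(x_i))$. For an increasing $(n+1)$-tuple, let $D_v(X)$ be the analogous determinant of $u_1,\dots,u_n,v$. We use three classical facts about a compact interval on which $M$ is disconjugate; see Pólya (1922) and Coppel (1971, Chapter 3).

- The formal adjoint of $M$ is disconjugate there.
- $U(X)>0$ for tuples in this interval.
- For $v\in C^n$ and tuples in this interval, $D_v(X)$ is a positive multiple of $Mv(\xi)$ for some $\xi$ in the convex hull of $X$ (Pólya's mean value theorem).

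The first proposition is a standard compactness statement, in the form needed below.

PROPOSITION 2.1 *Consider operators on a compact interval whose coefficients have total $L^1$-norm at most $K$.*

(i) *They are disconjugate on all subintervals shorter than a positive number depending only on $K$.*

(ii) *Let $w_\nu\ne0$ belong to the kernels of such operators, and let each $w_\nu$ have $n$ zeros in an interval of length at most $l$. If $w_\nu\to w$ in $C^{n-2}$, then there are distinct points $t_j$ in an interval of length at most $l$ and integers $1\le\mu_j\le n-1$ such that $\sum\mu_j=n$ and $w^{(i)}(t_j)=0$ for $i<\mu_j$.*

(iii) *Disconjugacy on all compact subintervals of length at most $l$ is preserved by small $L^1$-perturbations of the coefficients.*

*Proof.* Suppose that a solution $w$ has $n$ zeros in an interval of length $h\le1$. Then each of $w,\dots,w^{(n-1)}$ vanishes there. With $m:=\max|w^{(n-1)}|$ on this interval, we have $|w^{(i)}|\le hm$ for $i\le n-2$. Solving the equation as a first-order equation for $w^{(n-1)}$ gives $m\le Ke^Khm$, which proves (i).

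In (ii), pass to a subsequence along which the zeros converge. By (i) their limits are not all equal, and Rolle's theorem gives the assertion. Statement (iii) follows by applying (ii) to solutions with normalized initial values. ■

The next result is a Rolle theorem under local disconjugacy. It requires disconjugacy only across $n$ consecutive zeros rather than $n+1$, and this produces the exact constant in (5). The proof combines the recurrence for generalized divided differences (Mühlbach, 1973) with node insertion in the manner of Lane and Riesenfeld (1983).

PROPOSITION 2.2 *Let $t_1<\dots<t_N$ with $N>n$, and let $M$ have smooth coefficients and be disconjugate on each $[t_i,t_{i+n-1}]$. Suppose that $w\in W^{n,\infty}$ vanishes at all $t_i$ and that $g:=Mw$ is continuous and nonzero outside a finite set $Z$. Then $g$ has at least $N-n$ sign changes on $(t_1,t_N)$.*

*Proof.* Put $X_i:=(t_i,\dots,t_{i+n})$ for $1\le i\le N-n$, and fix $e\in\{-1,1\}$. The coefficient of $\psi(t_{i+n})$ in $D_\psi(X_i)$ is positive. We can therefore choose the values $\psi(t_i)$ successively so that $D_\psi(X_i)=e(-1)^i$. Take a smooth $\psi$ with these values and with $M\psi=0$ near $Z$. For small $\varepsilon>0$, the function $g+\varepsilon M\psi$ has the same sign as $g$ outside $Z$.

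Let $v$ have the initial values of $w+\varepsilon\psi$ and solve $Mv=\chi\,(g+\varepsilon M\psi)$. Here $0\le\chi\le1$ is continuous, vanishes near $Z$, and equals one outside a set of small measure. If this measure is small enough, $D_v(X_i)$ has the sign $e(-1)^i$. Moreover, $v\in C^n$, and the sets $\{Mv>0\}$ and $\{Mv<0\}$ are at positive distance.

Now insert additional nodes one at a time. Any $n$ consecutive nodes of a refinement lie in some $[t_i,t_{i+n-1}]$. Let $X=(x_0,\dots,x_{n+1})$ be consecutive nodes, where $x_j$ with $0<j<n+1$ has just been inserted. Let superscripts denote omitted indices. The three-term Plücker identity reads
$$U(X^{0,n+1})\,D_v(X^{j})=U(X^{0,j})\,D_v(X^{n+1})+U(X^{j,n+1})\,D_v(X^{0}).$$
Each factor $U$ is taken at $n$ consecutive nodes of the old or the new sequence, so it is positive. Tuples that do not straddle the new node are unchanged. Thus the $i$th old determinant is a nonnegative combination of the $i$th and $(i+1)$st new ones. It follows that an alternating subsequence of determinants, with its initial sign, survives every insertion.

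Refine until any $n+1$ consecutive nodes span an interval of disconjugacy shorter than the distance between $\{Mv>0\}$ and $\{Mv<0\}$. Pólya's theorem gives $N-n$ increasing points at which $Mv$, and hence $g$, has the signs $e(-1)^i$. This holds for both values of $e$, so $g$ has at least $N-n$ sign changes. ■

## 3. Oscillation of adjoint arcs

An *$r$-chain* of a continuous function $w$ is a collection $s_0<\dots<s_r$ such that $s_r-s_0<\Delta$ and $w(s_i)w(s_{i+1})<0$ for all $i<r$. Let $S(w)$ be the supremum of such $r$. A chain persists under small changes of $\Delta$ and small uniform perturbations of $w$.

Fix $\sigma\in\{-1,1\}$ and bounded measurable functions $\alpha=(\alpha_0,\dots,\alpha_{n-1})$ and $\gamma$ on $[a,b]$ with $\sigma\gamma\ge0$. Put
$$L_\alpha y:=y^{(n)}-\sum_{i=0}^{n-1}\alpha_i(t)y^{(i)}.$$
We consider the *adjoint system*
$$\begin{aligned}
\dot p_1(t)&=-\alpha_0(t)p_n(t)-\gamma(t)p_n(t+\Delta),\\
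\dot p_i(t)&=-p_{i-1}(t)-\alpha_{i-1}(t)p_n(t),\qquad i=2,\dots,n,\\
p(b)&=\eta,\qquad p_n(t)=\lambda\ \text{ for }t>b,
\end{aligned} \tag{6}$$
where $\eta\in\mathbb R^n$ and $\lambda\in\mathbb R$. Chains of $p_n$ are always taken in $[a,b]$.

PROPOSITION 3.1 *If $\gamma\ne0$ a.e. and $(\eta,\lambda)\ne0$, then $p_n\ne0$ a.e. on $[a,b]$.*

*Proof.* The derivative of an absolutely continuous function vanishes a.e. on its zero set. Hence, a.e. on $\{p_n=0\}$, system (6) gives successively $p_{n-1}=\dots=p_1=0$ and $p_n(t+\Delta)=0$. If this set has positive measure, repeated translation shows that it meets $(b-\Delta,b)$ in positive measure. Then $\lambda=0$, and $p$ vanishes at a point of $(b-\Delta,b)$. On that interval $p$ solves a homogeneous ordinary differential equation, so $\eta=0$. ■

THEOREM 3.1 *Let $L_\alpha$ be disconjugate on all compact subintervals of $[a,b]$ shorter than $k\Delta$, and let $p$ solve (6).*

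(i) *If $\sigma=(-1)^\kappa$, then $S(p_n)\le\kappa$.*

(ii) *If $\sigma=-(-1)^\kappa$ and $\lambda=0$, then $S(p_n)\le\kappa-1$.*

*Without the disconjugacy assumption, $S(p_n)\le K(b-a)$, where $K$ depends only on $n$, $\Delta$, and a bound for $\|\alpha\|_\infty$.*

*Proof. Step 1: reduction to analytic data.* In the uniform norm, $p$ depends continuously on $(\eta,\lambda,\Delta)$ and on $(\alpha,\gamma)\in L^1$. Since chains persist, we may approximate the data.

First decrease $\Delta$ slightly. Then replace $\alpha$ and $\gamma$ by polynomials with $\sigma\gamma>0$, increasing $\|\alpha\|_\infty$ by at most one. By Proposition 2.1, the new operator is disconjugate on compact subintervals of length at most $k\Delta$. Finally, arrange that $\lambda p_n(b)\ne0$, and in case (ii) that $\lambda p_n(b)>0$.

Rescale time so that $\Delta=1$, and put $T:=b-a>1$ and $w(t):=p_n(b-t)$. Eliminating $p_1,\dots,p_{n-1}$ gives
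$$Mw(t)=c(t)w(t-1)\ \text{ on }[0,T],\qquad w=\lambda\ \text{ on }[-1,0). \tag{7}$$
Here $\sigma c>0$, and $M$ is the *reflected adjoint* of $L_\alpha$, that is, its formal adjoint written in the variable $b-t$. It is disconjugate on compact subintervals of length at most $k$.

By the method of steps, $w$ agrees on each $[j,j+1]\cap[0,T]$ with a nonzero entire function. So $w$ has finitely many zeros. The function $Mw$ can change sign only at points $1+z$, where either $z>0$ is a zero of $w$, or $z=0$ and $\lambda w(0)<0$.

*Step 2: counting zeros.* We show that
$$S(w)\le\kappa\ \text{ if }\lambda w(0)>0,\qquad S(w)\le\kappa+1\ \text{ if }\lambda w(0)<0. \tag{8}$$
Let $V$ be a positive integer with $kV\ge n-1$, and suppose that $S(w)\ge n+V$. Then $w$ has $n+V$ distinct zeros in an interval shorter than one. Let $t_1$ be the largest of them, and list all zeros in $(0,t_1]$ as $t_1>\dots>t_N$. If $\lambda w(0)<0$, append $t_{N+1}:=0$ to the list. We have $t_{n+V}>t_1-1$, and we claim that
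$$t_{i+V}\ \text{ is defined and }\ t_{i+V}>t_i-1,\qquad i=1,\dots,N. \tag{9}$$

This is clear for $i\le n$. Let $n<i\le N$ and assume (9) for smaller indices. Put $k':=\lceil(n-1)/V\rceil\le k$. For $l\le i-n+1$, the indices $l,l+V,\dots,l+(k'-1)V$ are at most $l+n-2<i$. Therefore
$$t_{l+n-1}\ge t_{l+k'V}>t_l-k.$$
Proposition 2.2 now gives $i-n$ sign changes of $Mw$ in $(t_i,t_1)$. They yield $i-n$ members of the list in $(t_i-1,t_1-1)$, all smaller than $t_{n+V}$. Thus at least $i+V$ members exceed $t_i-1$, which proves (9).

Taking $i=N$ in (9) gives a contradiction if $\lambda w(0)>0$, and also if $V\ge2$. The choices $V=\lceil(n-1)/k\rceil$ and $V=\lceil(n-1)/k\rceil+1$ prove (8).

*Step 3: parity.* Let $r:=S(w)$, and suppose that $\sigma(-1)^r=-1$. We change $c$ so as to create an $(r+1)$-chain.

Choose $t_0\in[1,T)$ such that $w$ has exactly $r$ sign changes on $(t_0-1,t_0)$. For small $\varepsilon>0$, the function $w$ has a constant sign $e$ on $(t_0-1,t_0-1+2\varepsilon]$. Just to the left of $t_0$ its sign is $(-1)^re=-\sigma e$.

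Add $R\sigma\rho$ to $c$, where $\rho\ge0$ is a nonzero smooth function supported in $(t_0,t_0+\varepsilon)$. The solution is unchanged on $[0,t_0]$. The Cauchy function of $M$ is positive just beyond the diagonal, so for large $R$ the solution has the sign $\sigma e$ at $t_0+\varepsilon$. This gives an $(r+1)$-chain from $t_0-1+2\varepsilon$ to $t_0+\varepsilon$, which persists when the new $c$ is approximated by a polynomial.

The values $\lambda$ and $w(0)$ have not changed. Hence (8) excludes $r=\kappa+1$ in case (i) and $r=\kappa$ in case (ii).

*Step 4: the general bound.* Make the same reduction without the disconjugacy assumption. By Proposition 2.1(i), applied to $L_\alpha$ on unit intervals, each unit interval splits into $P$ intervals of disconjugacy of $M$. The number $P$ depends only on the stated quantities. Let $Z_j$ be the number of zeros of $w$ in $[j,j+1]\cap[0,T]$. Proposition 2.2 on each piece gives $Z_0\le nP$ and $Z_j\le Z_{j-1}+nP$. Hence $S(w)\le2nP(T+1)$. ■

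## 4. Bang-bang initial functions for delay-differential inclusions

We return to problem $(P)$ and impose the following hypotheses.

**(H1)** The sets $C(t)$ and $F(x,z,t)$ are nonempty compact subsets of $\mathbb R$. The functions $c_-:=\min C$ and $c_+:=\max C$ are bounded and measurable. The functions $f_-:=\min F$ and $f_+:=\max F$ are measurable in $t$ and Lipschitz in $(x,z)$ uniformly in $t$, and $f_\pm(0,0,\cdot)$ are bounded.

**(H2)** For some $\sigma\in\{-1,1\}$, both $\sigma f_-$ and $\sigma f_+$ are nondecreasing in $z$.

**(H3)** There are an integer $k\ge1$ and uniformly bounded closed convex sets $A(t)\subset\mathbb R^n$ that contain the gradients $\nabla_xf_\pm(x,z,t)$ wherever these exist. For every measurable selection $\alpha$ of $A$, the operator $L_\alpha$ is disconjugate on all compact subintervals of $[a,b]$ shorter than $k\Delta$.

Hypothesis (H3) does not restrict the strength of the delayed feedback. By Proposition 2.1, it holds whenever $k\Delta$ is small in terms of the Lipschitz constant in $x$ alone. If $n=2$, the functions $f_\pm$ do not depend on $\dot y$, and $\partial_yf_\pm\ge-\omega^2$, then Sturm's comparison theorem gives (H3) with $k=1$ for $\omega\Delta\le\pi$.

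An initial function is *bang-bang with at most $r$ switchings* if $[a-\Delta,a)$ splits into at most $r+1$ intervals, on each of which it equals $c_-$ a.e. or $c_+$ a.e. The same terminology applies to $y^{(n)}$, with $f_\pm$ in place of $c_\pm$. A *relaxed trajectory* satisfies (2) and (3) with both $F$ and $C$ replaced by their convex hulls.

THEOREM 4.1 *Assume (H1)–(H3). For every relaxed trajectory there is a trajectory of (2) and (3) with the same pair $(x(a),x(b))$ such that:*

(i) *its initial function is bang-bang with at most $\kappa(n,k)$ switchings;*

(ii) *$y^{(n)}$ is bang-bang with at most $\kappa(n,k)$ switchings in each open subinterval of $[a,b]$ of length $\Delta$.*

*Under (H1) and (H2) alone, the same holds with $K(b-a)$ in place of $\kappa(n,k)$. The constant $K$ depends only on $n$, $\Delta$, and the Lipschitz constant of $f_\pm$ in $x$.*

*Proof. Step 1: a single control.* For $t\ge a+\Delta$ put $g_\pm:=f_\pm$. For $t<a+\Delta$ put
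$$g_\pm(x,z,t):=\begin{cases}f_\pm(x,c_\pm(t-\Delta),t)&\text{if }\sigma=1,\\ f_\pm(x,c_\mp(t-\Delta),t)&\text{if }\sigma=-1.\end{cases}$$
By (H2), every relaxed trajectory solves
$$y^{(n)}=(1-\theta)\,g_-(x,y(t-\Delta),t)+\theta\,g_+(x,y(t-\Delta),t) \tag{10}$$
for some measurable $\theta\colon[a,b]\to[0,1]$. Fix $x(a)$, and write $E(\theta):=x(b)$. The trajectories are equicontinuous and (10) is affine in $\theta$. Hence they depend continuously on $\theta$ in the weak\* topology.

Let $\Theta$ be the set of $\{0,1\}$-valued step functions with at most $\kappa$ jumps in each open interval of length $\Delta$. It is compact in $L^1$. Each of its elements gives a trajectory of (2) and (3) with properties (i) and (ii). It remains to prove that $E(\Theta)$ is the whole range of $E$.

Mollify $g_\pm$ in $(x,z)$ at scale $\varepsilon$, and add $\sigma\varepsilon z$ to both for $t\ge a+\Delta$. This preserves $g_-\le g_+$ and $\nabla_xg_\pm\in A(t)$. The resulting endpoint maps converge to $E$ uniformly in $\theta$ as $\varepsilon\to0$. By compactness of $\Theta$, we may therefore assume that $g_\pm$ are smooth in $(x,z)$ and that $\sigma\partial_zg_\pm>0$ for $t\ge a+\Delta$.

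*Step 2: first variation.* Given $\theta$, let $\alpha(t)\in A(t)$ and $\beta(t)$ be the derivatives of the right-hand side of (10) in $x$ and $z$ along its trajectory. Put $\gamma(t):=\beta(t+\Delta)$ for $t<b-\Delta$, and $\gamma(t):=\sigma$ otherwise. Integration by parts shows that the functional
$$J(\theta):=\langle\eta,x(b)\rangle+\sigma\lambda\int_{b-\Delta}^by(t)\,dt$$
has the derivative
$$J'(\theta)\,\delta\theta=\int_a^bp_n\,(g_+-g_-)\,\delta\theta\,dt, \tag{11}$$
where $p$ solves (6).

Suppose that $(\eta,\lambda)\ne0$ and that (11) is nonnegative for all feasible variations supported in $[s,b]$. By Proposition 3.1, $\theta$ equals the indicator of $\{p_n<0\}$ a.e. on the part of $[s,b]$ where $g_+>g_-$. Where $g_+=g_-$, the value of $\theta$ is irrelevant. Thus $\theta$ may be replaced by this indicator on $[s,b]$ without changing the trajectory.

*Step 3: reaching a given point.* Let $\zeta$ lie in the range of $E$.

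If $\sigma=(-1)^\kappa$, minimize $\int_{b-\Delta}^by\,dt$ subject to $E(\theta)=\zeta$. A minimizer exists by weak\* compactness. The Fritz John rule for finitely many equality constraints on a convex set supplies $(\eta,\lambda)\ne0$ as in Step 2, with $s=a$. Theorem 3.1(i) gives $\zeta\in E(\Theta)$.

If $\sigma=-(-1)^\kappa$, consider the compact sets
$$R_s:=\{E(\theta)\mid\theta=0\text{ on }[a,s]\}.$$
Let $s^*$ be the largest $s$ with $\zeta\in R_s$. If $s^*=b$, then $\zeta=E(0)\in E(\Theta)$. Otherwise, for $s>s^*$, take a point $\zeta_s\in R_s$ nearest to $\zeta$. Step 2 applies with $\eta=\zeta_s-\zeta\ne0$ and $\lambda=0$. By Theorem 3.1(ii), the resulting control has at most $\kappa-1$ jumps per delay interval, apart from a possible jump at $s$. Hence $\zeta_s\in E(\Theta)$. Since $\zeta_s\to\zeta$ as $s\downarrow s^*$, we get $\zeta\in E(\Theta)$.

Without (H3), use the second argument for either sign $\sigma$, together with the last assertion of Theorem 3.1. ■

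COROLLARY 4.1 *Under (H1) and (H2), convexifying $F$ and $C$ does not change the infimum in $(P)$, whatever $\varphi$ and $\Omega$ are. Suppose also that $(P)$ is feasible, $\varphi$ is lower semicontinuous, and $\Omega$ is closed with bounded projection on the first factor. Then $(P)$ has an optimal solution. Under (H3), it has one whose initial function is bang-bang with at most $\kappa(n,k)$ switchings.*

*Proof.* The original system, the relaxed system, and (10) have the same endpoint pairs. For (10), the pairs with $x(a)$ in a compact set form a compact set. ■

## 5. Sharpness of the switching bounds

The lower bounds are attained by linear problems of the form
$$\text{minimize }\langle\eta,x(b)\rangle\quad\text{subject to}\quad Ly=\beta(t)y(t-\Delta),\quad x(a)=0,\quad |y|\le1\text{ on }[a-\Delta,a). \tag{12}$$
In the proofs we rescale so that $\Delta=1$ and $[a,b]=[0,T]$. Every operator with smooth coefficients is the reflected adjoint of another such operator. A constant-coefficient operator is its own reflected adjoint.

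PROPOSITION 5.1 *Let $L$ have smooth coefficients, and let $M$ be its reflected adjoint. Suppose that a smooth function $w$ on $[0,T]$ has an $r$-chain in $(T-1,T)$, where $r\ge1$, and that*
$$\operatorname{supp}Mw\subset\{t>1\mid w(t-1)\ne0\},\qquad \sigma\,Mw(t)\,w(t-1)\ge0\ \text{ for }t>1. \tag{13}$$
*Then there are $\eta$ and a smooth $\beta$ with $\sigma\beta>0$ such that (12) has a unique optimal initial function, and this function has at least $r$ switchings.*

*Proof.* By (13), $w$ solves (7) with $\lambda=0$ and a smooth $c$ satisfying $\sigma c\ge0$. Replace $c$ by $c+\sigma\varepsilon$, keeping the initial values of $w$. For small $\varepsilon>0$ the chain persists.

Put $\beta(t):=c(T+1-t)$ on $[1,T]$, and extend it smoothly to $[0,T]$ with the sign $\sigma$. Then $p_n(t):=w(T-t)$ is the last component of a solution of (6) with $\lambda=0$ and some $\eta\ne0$. Integration by parts gives
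$$\langle\eta,x(T)\rangle=\int_0^1p_n(t)\beta(t)y(t-1)\,dt.$$
By Proposition 3.1, the unique minimizer is $y(t-1)=-\sigma\operatorname{sign}p_n(t)$. ■

THEOREM 5.1 *For all $n\ge2$, $k\ge1$, and $\Delta>0$, there is a problem (12) with smooth coefficients that satisfies (H1)–(H3) and whose unique optimal initial function has exactly $\kappa(n,k)$ switchings.*

*Proof.* Put $V:=\kappa-n$, so that $V\ge0$ and $kV\le n-2$. Put $\sigma:=(-1)^\kappa$, and fix $0<\varepsilon<1/(4k)$. We first build an example with point interactions and a variable delay, and then regularize it.

*Step 1: a spline operator.* For $q>1$, let $B_j$ be the normalized B-spline of degree $n-1$ with knots $q^j,\dots,q^{j+n}$; see de Boor (1978). These functions are nonnegative and sum to one. The $n$ of them that are nonzero on a given knot interval form a basis of the polynomials of degree less than $n$ there. For $w=\sum_jw_jB_j$ define
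$$m_j:=w_j+(-1)^nw_{j-n}.$$

At $q^j$, the values $w,\dots,w^{(n-2)}$ depend linearly and bijectively on $w_{j-n+1},\dots,w_{j-1}$. Up to linear combinations of these coefficients, $w^{(n-1)}(q^j+)$ is a positive multiple of $w_j$, and $w^{(n-1)}(q^j-)$ is a positive multiple of $(-1)^{n-1}w_{j-n}$. Therefore
$$w^{(n-1)}(q^j+)=A_j\,w^{(n-1)}(q^j-)+\sum_{i\le n-2}A_{ji}\,w^{(i)}(q^j)+A_j'\,m_j, \tag{14}$$
with constants independent of $w$ and with $A_j,A_j'>0$.

We claim that a nonzero spline $v$ with all $m_j=0$ cannot have zeros as in Proposition 2.1(ii) in an interval $[t,q^nt)$. Such a spline satisfies $v(q^nt)=(-1)^{n-1}v(t)$. It vanishes on no interval, because $n$ consecutive coefficients determine all the others.

Suppose that the zeros $t_j$ and multiplicities $\mu_j$ exist. On the circle obtained by identifying $t$ with $q^nt$, let $N_i$ count the components of the zero set of $v^{(i)}$. Put $r_i:=\#\{j\mid\mu_j>i\}$. Then
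$$N_0\ge r_0,\qquad N_{i+1}\ge N_i+r_{i+1}\quad(0\le i\le n-3).$$
Indeed, each arc on which $v^{(i)}\ne0$ between successive zero components contains an entire zero component of $v^{(i+1)}$, by Rolle's theorem. In addition, each $t_j$ with $\mu_j>i+1$ is a component by itself, since otherwise $v$ would vanish on an interval.

Thus $N_{n-2}\ge\sum r_i=n$. Each arc between successive zero components of the piecewise linear function $v^{(n-2)}$ contains a knot. There are only $n$ knots on the circle, so each arc contains exactly one, and $v^{(n-1)}$ changes sign at every knot. Over one period its sign is then multiplied by $(-1)^n$. This contradicts the factor $(-1)^{n-1}$ and proves the claim.

*Step 2: the delay.* We use logarithmic time $s=\log_qt$ and put $d(s):=s-\delta(s)$. If $V=0$, take $\delta\equiv\varepsilon$. If $V\ge1$, take a smooth $\delta$ with $\delta'<1$ and $V+\varepsilon\le\delta\le V+1+\varepsilon$ such that
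$$\delta=V+2\varepsilon\ \text{ on }(-\infty,0],\qquad\delta=V+1+\varepsilon\ \text{ on }[1,V],\qquad\delta=V+\varepsilon\ \text{ on }[V+\varepsilon,\infty).$$
An orbit of $d$ visits $(0,V+\varepsilon)$ at most once. In both cases, therefore, the $k$th iterate satisfies
$$s-d^k(s)\le k(V+2\varepsilon)+1<n-\tfrac12. \tag{15}$$

*Step 3: the adjoint arc.* Put $w_j:=(-1)^j$ for $-n<j\le0$ and $w_j:=0$ for $j\ge1$. Define the earlier coefficients by requiring $m_j=0$ for $j\le0$. Then
$$w_j=-(-1)^j\quad(-2n<j\le-n),\qquad m_j=(-1)^j\quad(1\le j\le n).$$
For an integer $i$ and fixed $0\le\vartheta<1$,
$$B_{i-n+1}(q^{i+\vartheta})=\prod_{l=1}^{n-1}\frac{1-q^{\vartheta-1}}{1-q^{-l}}\to1\quad\text{as }q\to\infty.$$
Hence $w(q^{i+\vartheta})\to w_{i-n+1}$. In particular, $w(q^{d(j)})$ tends to $w_{j-V-n-1}$ for $1\le j\le V$, and to $w_{j-V-n}$ for $V<j\le n$. Both limits equal $\sigma(-1)^j$.

We can thus fix $q$ so large that
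$$\sigma\,m_j\,w(q^{d(j)})>0,\qquad j=1,\dots,n, \tag{16}$$
and that $w$ alternates in sign at the $V+1$ logarithmic times $l-\varepsilon/2$, $l=n-V,\dots,n$, ending with a positive value.

Next give $w_1,\dots,w_n$ small values. These coefficients describe an arbitrary polynomial of degree less than $n$ on $[q^n,q^{n+1}]$. We choose them so that $w$ has the signs $-,+,\dots$ at $n$ logarithmic times in $(n,n+\varepsilon/4)$, while all the previous strict inequalities persist. With $s_1:=n+\varepsilon/4$, the function $w$ now alternates at $\kappa+1$ logarithmic times in $(d(s_1),s_1)$.

*Step 4: regularization.* Restrict to $[q^{s_0},q^{s_1}]$, where $s_0:=-n-\frac12$. Let $\rho_\nu$ be nonnegative smooth mollifiers with shrinking supports, and consider
$$M_\nu v:=v^{(n)}-\sum_j\rho_\nu(t-q^j)\sum_{i=0}^{n-1}\gamma_{ji}v^{(i)}=\sum_j\rho_\nu(t-q^j)\,\gamma_j'm_j. \tag{17}$$
Choose the constants so that (14) is the time-one map of
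$$\dot\xi=\gamma_{j,n-1}\xi+\sum_{i\le n-2}\gamma_{ji}w^{(i)}(q^j)+\gamma_j'm_j.$$
This is possible with $\gamma_{j,n-1}=\log A_j$, and it gives $\gamma'_j>0$.

The coefficients in (17) are bounded in $L^1$. Hence, for bounded initial values, the derivatives of order at most $n-2$ vary by $o(1)$ across the support of each mollifier. Solutions with convergent initial values therefore converge in $C^{n-2}$ to splines satisfying (14). The same is true of the homogeneous equation, with all $m_j=0$.

By Step 1 and Proposition 2.1(ii), $M_\nu$ is disconjugate on all subintervals of logarithmic length at most $n-\frac12$ when $\nu$ is large. For large $\nu$, the solution of (17) with the initial values of $w$ also retains the alternation and (16).

Finally, $d$ is a smooth increasing diffeomorphism with $d(s)\le s-\varepsilon$. So there is a smooth increasing diffeomorphism $h$ with $h(d(s))=h(s)-1$ and $h(s_0)=0$. In the time variable $h(\log_qt)$, the operator $M_\nu$ is a positive multiple of an operator $M$ with smooth coefficients. By (15), $M$ is disconjugate on subintervals of length at most $k$. By (16), the solution satisfies (13), and it has a $\kappa$-chain in the last unit interval.

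Proposition 5.1 gives a problem with at least $\kappa$ switchings. Theorem 4.1 shows that there are no more. ■

For a constant-coefficient operator $L$, let $\ell(L)\in(0,\infty]$ be the supremum of the lengths of its intervals of disconjugacy. This is the *critical length* of its kernel in the terminology of Carnicer, Mainar and Peña (2004).

THEOREM 5.2 *Let $L$ have constant coefficients, let $\Delta>\ell(L)$, and let $\sigma\in\{-1,1\}$. There is $K>0$ with the following property. For every integer $r\ge n$ and every horizon $b-a\ge Kr$, there are $\eta$ and a smooth $\beta$ with $\sigma\beta>0$ such that the unique optimal initial function in (12) has at least $r$ switchings.*

*Proof.* Let $\Delta=1>\ell:=\ell(L)$. Some nonzero $u\in\ker L$ has $n$ zeros, counted with multiplicity, in an interval shorter than one. For small $\varepsilon\ne0$, replacing $u$ by $u+\varepsilon\dot u\in\ker L$ splits a simple real zero off each multiple zero. Repeating this, we obtain $u\in\ker L$ with an $n$-chain $e_0<\dots<e_n$. Fix $0<\delta<\ell$ with $\delta+e_n-e_0<1$.

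Let $\widetilde G\in\ker L$ have the initial values $(0,\dots,0,1)$ at zero. Let $G$ equal $\widetilde G$ on $[0,\infty)$ and vanish elsewhere. Then $G$ is continuous, and it is positive on $(0,\ell)$. Call a finite sum
$$w=v+\sum_jm_jG(\cdot-\tau_j),\qquad v\in\ker L,$$
*admissible* if all its impulses $m_j$ satisfy $\tau_j>1$ and $\sigma m_jw(\tau_j-1)>0$.

We construct admissible functions together with chains $0<s_0<\dots<s_r$ such that all $\tau_j\le s_r$. New impulses are placed at or after $s_0+1$, so they affect neither the current chain nor the earlier admissibility conditions. We start with a translate of $u$ and use two operations.

*Moving a chain.* Put $s_{r+1}:=s_0+1$, and choose any points
$$s_i<s_i'<\min\{s_{i+1},\,s_i+\ell\},\qquad i=0,\dots,r.$$
Successively add at $s_i+1$ an impulse with the sign of $\sigma w(s_i)$, so large that $w(s_i'+1)$ has this sign. The points $s_i'+1$ form a new chain.

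Suppose that, after omitting at most the first $n+1$ points, the rest of the chain is nonempty and has diameter less than $\delta$. Move the omitted points close to their right neighbours, one at a time and starting with the last, while displacing the other points very little. After at most $(n+1)\lceil1/\ell\rceil$ moves, the whole chain has diameter less than $\delta$.

*Lengthening a chain.* Let $r\ge n$ and $s_r-s_0<\delta$, and put $t_i:=s_i+1$. A nonzero linear functional on $\ker L$, applied to $\widetilde G(\cdot-\tau)$, gives a nonzero element of $\ker L$ evaluated at $-\tau$. Since $\delta<\ell$, any $n$ distinct translates $\widetilde G(\cdot-\tau)$ with $\tau\in[t_0,t_r]$ thus form a basis of $\ker L$. Their determinant has constant sign on increasing tuples. By Cramer's rule there are functions
$$Q_i=\sum_{j=i}^{i+n}\mu_{ij}G(\cdot-t_j),\qquad(-1)^{j-i}\mu_{ij}>0,\qquad i=0,\dots,r-n,$$
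that vanish outside $(t_i,t_{i+n})$. Each $Q_i$ is positive on $(t_i,t_{i+1})$. Choose points $t_i<z_i<z_i'<t_{i+1}$.

Translate $u$ so that $e_0,\dots,e_n\in(t_r,t_0+1)$, and choose its sign so that $u(e_n)w(s_0)<0$. Add impulses at $t_0,\dots,t_{n-1}$ that make $w=u$ on $[t_r,\infty)$. Then add
$$\sum_{i=0}^{r-n}R_i\,\sigma w(s_i)\,Q_i$$
with $R_0,R_1,\dots$ chosen successively large. This does not change $w$ on $[t_r,\infty)$. All its contributions to the impulse at $t_j$ have the sign of $\sigma w(s_j)$, and every $t_j$ receives one. So the resulting function is admissible, and $w(z_i)$ has the sign of $\sigma w(s_i)$.

Finally, add successively large admissible impulses at $z_i+1$, so that $w(z_i'+1)$ has the sign of $w(s_i)$. Since $z'_{r-n}<e_0$, the points
$$e_0,\dots,e_n,\ z_0'+1,\dots,z_{r-n}'+1$$
form an $(r+1)$-chain. All but its first $n+1$ points lie in an interval shorter than $\delta$.

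We can therefore alternate the two operations. Each cycle adds one sign change and takes a time bounded independently of $r$. For a suitable $K$, we obtain an admissible function with an $r$-chain in $(0,Kr-1)$. Given $T\ge Kr$, translate it to the right until the chain lies in $(T-1,T)$.

Replace the impulses by narrow smooth bumps of the same masses. This changes $w$ by a uniformly small amount, so the chain persists and (13) holds with $M=L$. Proposition 5.1 completes the proof. ■

COROLLARY 5.1 *Fix $\Delta>0$ and a constant-coefficient operator $L$ of order $n\ge2$. Consider all problems $(P)$ with horizon $T\ge\Delta$ and dynamics $Ly\in\Phi(y(t-\Delta),t)$ that satisfy (H1) and (H2) and have an optimal solution. Let $N(T)$ be the least integer such that each of them has an optimal initial function that is bang-bang with at most $N(T)$ switchings.*

(i) *If $\Delta\le\ell(L)$, then $N(T)\le2n-2$ for all $T$.*

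(ii) *If $\Delta>\ell(L)$, then $N(T)/T$ stays between two positive constants for all large $T$.*

*Proof.* In case (i), hypothesis (H3) holds with $k=1$. The upper bounds follow from Theorem 4.1, and the lower bound follows from Theorem 5.2. ■

Note that the gain $\beta$ in Theorem 5.2 depends on the horizon, and no bound on it uniform in the horizon is asserted. The upper bounds do not involve the gain, so both sides of Corollary 5.1 concern the same class of problems.
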